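\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\hrho}{\widehat{\rho}}
\newcommand{\orho}{\overline{\rho}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\allowdisplaybreaks

\title{PAC-Bayesian Classification under a Majority Margin Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Preface}

\citet{Cat} built a randomized classifier whose excess risk decreases adaptively like $N^{-\kappa/(2\kappa-1)}$, up to an iterated logarithm, when the prior is parametric and \emph{every} rule of the model satisfies the margin inequality with exponent $\kappa$. We show that it is enough for this inequality to hold with probability $\frac12+\eta$ under the Gibbs priors. The exponent of the worst rule is thereby replaced with the exponent of a typical one. Already for thresholds on the line, this can turn a rate arbitrarily close to $N^{-1/2}$ into $\log\log(N)/N$, a gain that no Gibbs posterior and no empirical risk minimizer achieves. The result follows from an oracle inequality that holds without any margin or complexity assumption. We also prove that the probability $\frac12$ is not sufficient, that our dependence on the dimension and on the confidence level is minimax, and that the iterated logarithm cannot be removed.

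\section*{Introduction}

We observe independent, not necessarily identically distributed, pairs $(X_i,Y_i)_{i=1}^N$. Their joint distribution and the corresponding expectation are both written $\PP$. We are given a jointly measurable family of classification rules $(f_\theta)_{\theta\in\Theta}$ and a prior probability $\pi$ on $\Theta$. With $\sigma_i(\theta)=\one[f_\theta(X_i)\ne Y_i]$, let
\[
r(\theta)=\frac1N\sum_{i=1}^N\sigma_i(\theta),\qquad
m'(\theta,\theta')=\frac1N\sum_{i=1}^N|\sigma_i(\theta)-\sigma_i(\theta')|,\qquad
R=\PP(r),\quad M'=\PP(m').
\]
We put $R'(\theta,\theta')=R(\theta)-R(\theta')$ and define $r'$ likewise. When the second argument of a primed function is not specified, it is a fixed parameter $\tth$, which outside Section~\ref{s:chain} is a minimizer of $R$. The probability with density proportional to $\exp(h)$ with respect to $\pi$ is written $\pi_{\exp(h)}$, and the \emph{Gibbs prior} $\pi_{\exp(-\beta R)}$ is shortened to $\pi_\beta$. A \emph{posterior distribution} $\rho$ is a probability on $\Theta$ depending on the sample. Its risk is $\rho(R)$.

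For $0<c\le1$ and $\kappa\ge1$, the margin assumption of \citet{MT} and \citet{Tsy04} takes the form
\begin{equation}\tag{U}\label{U}
R'(\theta,\tth)\ge c\,M'(\theta,\tth)^\kappa\qquad\text{for every }\theta\in\Theta .
\end{equation}
The associated rate is
\[
T(x)=c^{-\frac1{2\kappa-1}}\Bigl(\frac xN\Bigr)^{\frac\kappa{2\kappa-1}},
\qquad\text{so that}\quad T(x)^{2-1/\kappa}=\frac{x}{c^{1/\kappa}N}.
\]
Consider priors $\pi^i$ on sub-models $\Theta_i$, with weights $\mu(i)$, such that
\begin{equation}\label{di}
\pi^i_\beta(R)\le\inf_{\Theta_i}R+d_i/\beta,\qquad\beta>0,
\end{equation}
and let $\Delta_i=\inf_{\Theta_i}R-R(\tth)$. The adaptation theorem of \citet[Theorem 2.2.11; see also Corollary 2.1.17]{Cat} selects a Gibbs posterior $\rho=\pi^{\hat\imath}_{\exp(-\hat\beta r)}$, without knowing $c$, $\kappa$ or the $d_i$. It states that under \eqref{U}, with probability at least $1-\epsilon$, for every $i$,
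\begin{equation}\label{cat}
\rho(R)\le\inf_{\Theta_i}R+C\biggl\{\sqrt{\frac{(\Delta_i/c)^{1/\kappa}D_i}{N}}+T(D_i)\biggr\},
\qquad D_i=d_i+\log\frac{1+\log_2N}{\epsilon\mu(i)}+5,
\end{equation}
where $C$ is a numerical constant.

The two hypotheses are of different natures. Assumption \eqref{di} bears on Gibbs averages, whereas \eqref{U} can be ruined by a set of rules of arbitrarily small prior mass. We are going to replace \eqref{U} with the \emph{majority margin assumption}
\begin{equation}\tag{M}\label{M}
\pi_\beta\bigl\{\theta:\ R'(\theta,\tth)\ge c\,M'(\theta,\tth)^\kappa\bigr\}\ge\tfrac12+\eta,\qquad0<\beta\le N,
\end{equation}
where $0<\eta\le\frac14$. We write the parametric assumption, for some $d\ge1$ and $\Delta\ge0$, as
\begin{equation}\tag{P}\label{P}
\pi_\beta(R)\le R(\tth)+\Delta+d/\beta,\qquad0<\beta\le N.
\end{equation}
Our main result, Theorem~\ref{main}, concerns an estimator $\hrho$ computed from the sample, $\pi$, $\eta$ and $\epsilon$ only. Under \eqref{M} and \eqref{P} with $\Delta=0$, it gives with probability at least $1-\epsilon$
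\[
\hrho(R)-R(\tth)\le C_\eta\,T\bigl(\ell d+d^{1/\kappa}L\bigr).
\]
Here and below, $C_\eta$ denotes constants depending only on $\eta$, and
\begin{equation}\label{Ll}
L=\log\frac{13\log_2N}{\epsilon},\qquad
\ell=\min\Bigl\{\log(ed),\frac\kappa{\kappa-1}\Bigr\}.
\end{equation}
For fixed $d$ this is the order of \eqref{cat}, but the exponent in \eqref{M} may equal $1$ while the best exponent in \eqref{U} is arbitrarily large.

The margin-based rates that we know of all require an inequality like \eqref{U} uniformly over the class, or at least over its nearly optimal rules. This is so for empirical risk minimization \citep{MN,Kol}, for adaptive exponential weights \citep{KGE}, for Gibbs posteriors in singular models \citep{WY}, and for the recent optimal learner for Vapnik--Chervonenkis classes of \citet{HWX}. The closest relaxation is that of \citet{AB}, where the margin may vary between nested sub-models but remains uniform within each. Fast rates have also been drawn from other resources, such as abstention or a combinatorial diameter \citep{BZ}, or the curvature of the square loss \citep{MVZ}.

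Our construction uses three ingredients that have a history of their own.
\begin{itemize}
\item We work with relative bounds and localized priors, following \citet{Aud} and \citet{Cat}. Penalizing the empirical distance to a reference is done in Section 1.4.4 of the latter, and in other forms by \citet{GSE} and \citet{MGG}.
\item We let each draw serve as the reference for a colder one. This is a form of PAC-Bayesian chaining \citep{ABo}, computed by a backward recursion akin to that of \citet{AA}.
\item We locate the start of the chain by using the fact that two balls of mass larger than $\frac12$ must meet, a device familiar in robust estimation \citep{NY,HS}.
\end{itemize}
Combined, they reverse a sign. The analysis leading to \eqref{cat} involves positive exponential moments of $M'$ under $\pi_\beta$, which are driven by the worst rules. Ours involves only quantiles and \emph{negative} exponential moments.

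Section~\ref{s:chain} builds $\hrho$ and proves the general oracle inequality. Section~\ref{s:adapt} deduces the rates. It also gives, for i.i.d.\ samples, a single estimator satisfying both our bound under \eqref{M} and \eqref{cat} under \eqref{U}. Section~\ref{s:lower} contains the lower bounds, and the appendix treats thresholds. We have not tried to obtain small constants or a fast algorithm.

\section{Relative bounds along a chain of temperatures}\label{s:chain}

Let us fix $0<\eta\le\frac14$, $0<\epsilon<1$ and $N\ge64/\eta$. Let $n$ be the largest integer such that $2^n\le\eta N/64$, and put
\[
\beta_k=2^k,\qquad a_k=\frac{\beta_k^2}N,\qquad0\le k\le n,\qquad\tau=\frac\eta{10L}.
\]
Thus $a_k\le\beta_k/256$, $L\ge1$ and $13(n+1)e^{-L}\le\epsilon$. We write $\xi=R-r$ and $\xi'=R'-r'$.

\subsection{Basic inequalities}

We will repeatedly use the duality formula \citep[Lemma 1.1.3]{Cat}: for a probability $Q$ and a bounded measurable function $h$,
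\begin{equation}\label{dual}
\log Q[\exp(h)]=\max_\rho\ \rho(h)-\K(\rho,Q),
\end{equation}
where $\K$ is the Kullback divergence, and the maximum is reached at $Q_{\exp(h)}$. Since $\pi_\beta(R)$ is the derivative of the concave function $-\log\pi[\exp(-\beta R)]$, we also have
\begin{equation}\label{energy}
\tfrac\beta2\,\pi_\beta(R)\le\log\pi_\beta\bigl[\exp(\tfrac\beta2R)\bigr]\le\tfrac\beta2\,\pi_{\beta/2}(R).
\end{equation}

Consider a fixed pair $(\theta,\theta')$ and real numbers such that $|\lambda|+|x|\le N$. Put $\psi_i=\sigma_i(\theta)-\sigma_i(\theta')$ and $\chi_i=(-\lambda\psi_i+x\psi_i^2)/N$. Then $\lambda\xi'+x(m'-M')=\sum_i[\chi_i-\PP(\chi_i)]$, and $|\chi_i|\le(|\lambda|+|x|)|\psi_i|/N\le1$. As $e^\chi\le1+\chi+\frac34\chi^2$ on $[-1,1]$, independence gives
\begin{equation}\label{laplace}
\log\PP\bigl\{\exp[\lambda\xi'+x(m'-M')]\bigr\}\le\frac{3(|\lambda|+|x|)^2}{4N}\,M'.
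\end{equation}
In particular $\exp(\pm\beta_k\xi'-a_km')$ and $\exp[N(m'-2M')]$ have expectation at most $1$. Hence $\exp(\beta_k|\xi'|-a_km')$ has expectation at most $2$. Fubini's theorem and the inequalities of Jensen and Markov then yield

\begin{lemma}\label{dev}
Let $W_k=\exp(\beta_k\xi'-a_km')$. For any $k$ and any non-random probability $\orho$ on pairs of parameters, the inequalities
\begin{align}
\orho(W_k)&\le e^L,\label{d1}\\
\beta_k\,\orho(|\xi'|)&\le a_k\,\orho(m')+L,\label{d2}\\
\orho(m')&\le2\orho(M')+L/N\label{d3}
\end{align}
fail with probabilities at most $e^{-L}$, $2e^{-L}$ and $e^{-L}$ respectively.
\end{lemma}

\subsection{Posterior distributions tied to a reference}

A \emph{reference} is any vector $g\in\{0,1\}^N$. We extend $m'$ to references as the normalized Hamming distance, a parameter $\theta$ standing for its error vector $(\sigma_i(\theta))_{i=1}^N$. For $t\in\{\tau,1\}$, let
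\[
Q^t_{k,g}=\pi_{\exp\{-t[\beta_kr+a_km'(\cdot,g)]\}}.
\]
Starting from $F_{n+1}=+\infty$, let us define backwards the observable quantities
\begin{align*}
H_{k,g}&=\beta_k(r\wedge F_{k+1})+18a_km'(\cdot,g),\\
F_k(g)&=-\beta_k^{-1}\log Q^1_{k,g}\bigl[\exp(-H_{k,g})\bigr],\qquad
\nu_{k,g}=\bigl(Q^1_{k,g}\bigr)_{\exp(-H_{k,g})}.
\end{align*}
Let $\rho_{k,g}$ be the distribution of the outcome of the following procedure. Draw $\theta$ from $\nu_{k,g}$. If $r(\theta)\le F_{k+1}(\theta)$, return $\theta$. Otherwise, return a draw from $\rho_{k+1,\theta}$.

The free energy $F_k(g)$ will serve as an estimate of $\rho_{k,g}(R)$. To measure its optimism, put $O_{n+1}=-\infty$ and
\[
O_k(g)=\beta_k^{-1}\log\sum_{t\in\{\tau,1\}}Q^t_{k,g}\Bigl\{\exp\bigl[\beta_k(\xi\vee O_{k+1})-18a_km'(\cdot,g)\bigr]\Bigr\}.
\]
By the triangle inequality for $m'$, any two references satisfy
\begin{gather}
Q^t_{k,g}\le\exp[2ta_km'(g,g')]\,Q^t_{k,g'},\label{lipQ}\\
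|F_k(g)-F_k(g')|\vee|O_k(g)-O_k(g')|\le20\,a_km'(g,g')/\beta_k.\label{lip}
\end{gather}

\begin{lemma}\label{opt}
For every sample, every $k$ and every reference $g$,
\begin{equation}\label{honest}
\rho_{k,g}(R)\le F_k(g)+O_k(g).
\end{equation}
Moreover, for every $k$ and every fixed $\theta'\in\Theta$,
\begin{equation}\label{five}
\PP\bigl\{\exp\bigl(\beta_k[O_k(\theta')-\xi(\theta')]\bigr)\bigr\}\le5.
\end{equation}
\end{lemma}

\begin{proof}
Both assertions are proved by backward induction. We drop the index $k$ from $\beta_k$ and $a_k$, and put $o=\xi\vee O_{k+1}$.

Given the first draw $\theta$, the risk of the outcome is $r(\theta)+\xi(\theta)$ if we stop, and at most $F_{k+1}(\theta)+O_{k+1}(\theta)$ otherwise. Hence $\rho_{k,g}(R)\le\nu(r\wedge F_{k+1})+\nu(o)$, where $\nu=\nu_{k,g}$. By \eqref{dual},
\[
\beta F_k(g)=\nu(H_{k,g})+\K(\nu,Q^1_{k,g}),\qquad
\beta O_k(g)\ge\nu\bigl[\beta o-18am'(\cdot,g)\bigr]-\K(\nu,Q^1_{k,g}).
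\]
Adding these relations proves \eqref{honest}.

For \eqref{five}, let the second argument of all primed functions be $\theta'$. Fix $t\in\{\tau,1\}$, and introduce the non-random probability $\oQ=\pi_{\exp[-t(\beta R+5aM')]}$ and the functions
\[
V=\beta\xi'-am'+5aM',\qquad U=\beta\xi'-18am'+tV.
\]
Then $Q^t_{k,\theta'}=\oQ_{\exp(tV)}$. The term of index $t$ in $\exp(\beta[O_k(\theta')-\xi(\theta')])$ is therefore
\begin{equation}\label{ratio}
\frac{\oQ[e^{\beta(o-\xi)}e^U]}{\oQ[e^{tV}]}\le\oQ\bigl[e^{\beta(o-\xi)}e^U\bigr]\,\oQ\bigl[e^{-tV}\bigr].
\end{equation}
At each fixed parameter, $\PP[e^{2\beta(o-\xi)}]\le1+5$. This is trivial if $k=n$, and otherwise follows from the induction hypothesis, because $\beta_{k+1}=2\beta$. Moreover,
\begin{align*}
-4tV&=-4t\beta\xi'+4ta(m'-M')-16taM',\\
4U&=4(1+t)\beta\xi'-4(18+t)a(m'-M')-4(18-4t)aM'.
\end{align*}
Since $12t^2(\beta+a)^2/N\le16ta$ and $\frac34(8\beta+76a)^2/N\le56a$, inequality \eqref{laplace} shows that $\PP[e^{-4tV}]\le1$ and $\PP[e^{4U}]\le1$. Write the right-hand side of \eqref{ratio} as an integral with respect to $\oQ\otimes\oQ$, and apply Fubini's theorem and H\"older's inequality with exponents $2,4,4$. Its expectation is at most $\sqrt6$. There are two values of $t$, and $2\sqrt6\le5$.
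\end{proof}

\subsection{Choice of the references}

Starting the chain at level $k$ costs a term of order $L/\beta_k$, so we would like to start late. For this we need a reference close to $\tth$. We look for one with the help of the hotter distributions $Q^\tau_{k,g}$.

Let $g_0=0$. If $g_k$ is defined and $k<n$, let $g_{k+1}$ be the first reference $g$, in lexicographic order, such that
\begin{equation}\label{ref}
a_km'(g,g_k)\le L\qquad\text{and}\qquad Q^\tau_{k,g_k}\bigl\{a_km'(\cdot,g)\le L/8\bigr\}>\tfrac12.
\end{equation}
If there is none, the sequence ends. Our estimator is
\begin{equation}\label{est}
\hrho=\rho_{\hat k,g_{\hat k}},\qquad\hat k=\min\Bigl(\arg\min_k\ F_k(g_k)+21L/\beta_k\Bigr),
\end{equation}
where $k$ ranges over the levels at which $g_k$ is defined.

We do not know up to which level the references stay close to $\tth$. We therefore need to check that the later ones cannot be much more optimistic. On the ball $\{a_km'(\cdot,g_{k+1})\le L/8\}$ we have $O_{k+1}\ge O_{k+1}(g_{k+1})-5L/\beta_k$ by \eqref{lip}, and also $a_km'(\cdot,g_k)\le9L/8$. Keeping in the definition of $O_k(g_k)$ only this ball and the term $t=\tau$, we get
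\[
\beta_kO_k(g_k)\ge\beta_kO_{k+1}(g_{k+1})-5L-\tfrac{81}4L-\log2\ge\beta_kO_{k+1}(g_{k+1})-26L.
\]
Summing a geometric series proves

\begin{lemma}\label{drift}
For every sample, if $j\ge k$ and $g_j$ is defined, then $O_j(g_j)\le O_k(g_k)+52L/\beta_k$.
\end{lemma}

\subsection{Analysis of the estimator}

Let $\tth$ be any fixed parameter, and introduce
\[
\V(\beta)=-\log\pi_\beta\Bigl\{\exp\Bigl[-\frac{\beta^2}NM'(\cdot,\tth)\Bigr]\Bigr\},\qquad
B_j=\Bigl\{\theta:\ a_jM'(\theta,\tth)\le\frac{\eta L}{64}\Bigr\}.
\]
We say that a level $k\le n$ is \emph{accessible} if
\begin{equation}\label{acc}
\pi_{\tau\beta_j}(B_j)\ge\frac{1+\eta}2\qquad\text{for all }j<k.
\end{equation}
We work on the event on which the following hold at every level $j$, the second argument being $\tth$:
\begin{itemize}
\item $O_j(\tth)\le\xi(\tth)+L/\beta_j$;
\item inequality \eqref{d1}, for $\pi_{\beta_j}$ and for $\pi_{\tau\beta_j}$;
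\item inequalities \eqref{d2} and \eqref{d3}, for $(\pi_{\beta_j})_{\exp(-a_jM')}$ and, when it is defined, for $\pi_{\tau\beta_j}(\,\cdot\mid B_j)$.
\end{itemize}
By Lemmas~\ref{dev} and \ref{opt}, this event has probability at least $1-13(n+1)e^{-L}\ge1-\epsilon$.

\begin{lemma}\label{track}
On this event, if $k$ is accessible, then for all $j\le k$ the reference $g_j$ is defined and $a_jm'(g_j,\tth)\le L$.
\end{lemma}

\begin{proof}
This is clear for $j=0$. Assume it for some $j<k$. Put $\orho=\pi_{\tau\beta_j}(\,\cdot\mid B_j)$ and $A=\{a_jm'(\cdot,\tth)\le L/8\}$. By \eqref{d3},
\[
a_j\orho(m')\le\frac{\eta L}{32}+\frac{\eta^2L}{64^2}\le\frac{\eta L}{31}.
\]
Hence $\orho(A)\ge1-0.26\,\eta$ by Markov's inequality. By \eqref{d2}, we also have $\orho(|\log W_j|)\le2a_j\orho(m')+L\le2L$. Since $\one_AW_j^\tau\ge\one_A-\tau|\log W_j|$, it follows that $\orho(\one_AW_j^\tau)\ge1-0.46\,\eta$.

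On the other hand, $\pi_{\tau\beta_j}(W_j^\tau)\le e^{\tau L}$ by \eqref{d1} and Jensen's inequality. The density of $Q^\tau_{j,\tth}$ with respect to $\pi_{\tau\beta_j}$ is proportional to $W_j^\tau$. Using \eqref{lipQ} and \eqref{acc}, we obtain
\begin{align*}
Q^\tau_{j,g_j}(A)&\ge e^{-2\tau L}\,\frac{\pi_{\tau\beta_j}(\one_AW_j^\tau)}{\pi_{\tau\beta_j}(W_j^\tau)}
\ge e^{-0.3\eta}\,\frac{1+\eta}2\,(1-0.46\,\eta)\\
&\ge\tfrac12(1+\eta)(1-0.76\,\eta)>\tfrac12,
\end{align*}
because $\eta\le\frac14$. The error vector of $\tth$ thus satisfies \eqref{ref}, so that $g_{j+1}$ exists. The ball around $g_{j+1}$ in \eqref{ref} meets $A$, both having mass larger than $\frac12$. Therefore $a_jm'(g_{j+1},\tth)\le L/4$, and $a_{j+1}=4a_j$.
\end{proof}

Let $k$ be accessible. For $j\le k$, Lemma~\ref{track} and \eqref{lip} give $O_j(g_j)\le\xi(\tth)+21L/\beta_j$. For $j>k$, Lemma~\ref{drift} then gives $O_j(g_j)\le\xi(\tth)+73L/\beta_k$. Applying \eqref{honest}, the definition of $\hat k$, and \eqref{lip} once more, we see that
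\begin{equation}\label{step1}
\hrho(R)\le F_{\hat k}(g_{\hat k})+\frac{21L}{\beta_{\hat k}}+\xi(\tth)+\frac{73L}{\beta_k}
\le F_k(\tth)+\xi(\tth)+\frac{114L}{\beta_k}.
\end{equation}

It remains to bound $F_k(\tth)$. For any level $j$, let now $\orho=(\pi_{\beta_j})_{\exp(-a_jM')}$ and $I=\K(\orho,\pi_{\beta_j})$, so that $\V(\beta_j)=a_j\orho(M')+I$. From \eqref{d1} and \eqref{d2},
\[
\K(\orho,Q^1_{j,\tth})=I-\orho(\log W_j)+\log\pi_{\beta_j}(W_j)\le I+2a_j\orho(m')+2L.
\]
Thus, by \eqref{dual},
\[
\beta_jF_j(\tth)\le\beta_j\,\orho(r\wedge F_{j+1})+20a_j\orho(m')+I+2L.
\]
We use this inequality in two ways, each time bounding $a_j\orho(m')$ by $2a_j\orho(M')+256^{-2}L$, as \eqref{d3} allows. When $j<n$, \eqref{lip} gives $\beta_j\orho(F_{j+1})\le\beta_jF_{j+1}(\tth)+40a_j\orho(m')$, whence
\begin{equation}\label{go}
F_j(\tth)\le F_{j+1}(\tth)+\frac{120\V(\beta_j)+3L}{\beta_j}.
\end{equation}
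Alternatively, $\orho(r)+\xi(\tth)=\orho(R)-\orho(\xi')$, and $\beta_j\orho(R)\le\beta_j\pi_{\beta_j/2}(R)+2I$ by \eqref{dual} and \eqref{energy}. With \eqref{d2}, this gives
\begin{equation}\label{stop}
F_j(\tth)+\xi(\tth)\le\pi_{\beta_j/2}(R)+\frac{42\V(\beta_j)+4L}{\beta_j}.
\end{equation}
Let us apply \eqref{go} for $k\le j<K$ and \eqref{stop} for $j=K$. The terms in $L$ add up to at most $6L/\beta_k$. Coming back to \eqref{step1}, we obtain an oracle inequality that is free of assumptions.

\begin{thm}\label{oracle}
For any product distribution $\PP$, any prior $\pi$ and any $\tth\in\Theta$, with probability at least $1-\epsilon$, for every level $k$ that is accessible in the sense of \eqref{acc} and every $K\in\{k,\dots,n\}$,
\[
\hrho(R)\le\pi_{\beta_K/2}(R)+120\biggl[\frac L{\beta_k}+\sum_{j=k}^K\frac{\V(\beta_j)}{\beta_j}\biggr].
\]
\end{thm}

Notice that, for any $v\ge0$,
\begin{equation}\label{Vq}
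\V(\beta)\le\beta^2v/N-\log\pi_\beta(M'\le v).
\end{equation}
A majority of rules close to $\tth$ is thus needed only at the high temperatures appearing in \eqref{acc}. At the inverse temperatures $\beta_k,\dots,\beta_K$, a mass $e^{-L}$ does as well, up to constants.

\section{Adaptation to the majority margin assumption}\label{s:adapt}

\subsection{Rates for a given prior}

Assume \eqref{M} and \eqref{P}, and put $w=(\Delta/c)^{1/\kappa}$. As $R'\ge0$, Markov's inequality shows that $R'\le2(\Delta+d/\beta)/\eta$ outside a set of $\pi_\beta$ probability at most $\eta/2$. Consequently, for $0<\beta\le N$,
\begin{equation}\label{ball}
\pi_\beta\bigl[M'\le v(\beta)\bigr]\ge\frac{1+\eta}2,\qquad\text{where }
v(\beta)=\frac2\eta\Bigl[w+\Bigl(\frac d{c\beta}\Bigr)^{1/\kappa}\Bigr].
\end{equation}
Let $C_0=2560\,\eta^{-3}$, and define $b$ and $b'$ by
\[
\frac Lb=C_0\biggl[\sqrt{\frac{wL}N}+T(d^{1/\kappa}L)\biggr],\qquad
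\frac d{b'}=C_0\biggl[\sqrt{\frac{wd}N}+T(d)\biggr].
\]
We may suppose that $d\le N$, $L\le N$ and $b\ge1$, since otherwise the remainder term in Theorem~\ref{main} below is at least $1$ when $C_\eta\ge C_0$. As $T(x)\ge x/N$ for $x\le N$, both $b$ and $b'$ are at most $N/C_0\le\eta N/64$. As $T(d^{1/\kappa}L)\le L\,T(d)$, we also have $b'\le db$.

For $\beta\le b$, the definitions of $b$ and $\tau$ give
\begin{equation}\label{hot}
\frac{\beta^2}Nv(\tau\beta)=\frac2\eta\biggl[\frac{w\beta^2}N+\Bigl(\frac{10dL}{c\eta}\Bigr)^{1/\kappa}\frac{\beta^{2-1/\kappa}}N\biggr]
\le\frac2\eta\Bigl[\frac L{C_0^2}+\frac{10L}{\eta C_0}\Bigr]\le\frac{\eta L}{64}.
\end{equation}
Let $k$ and $K$ be the largest levels such that $\beta_k\le b$ and $\beta_K\le b\vee b'$. By \eqref{ball} and \eqref{hot}, $k$ is accessible. Moreover,
\[
L/\beta_k\le2L/b,\qquad\pi_{\beta_K/2}(R)\le R(\tth)+\Delta+4d/b'.
\]

From \eqref{Vq} and \eqref{ball}, $\V(\beta_j)/\beta_j\le1/\beta_j+\beta_jv(\beta_j)/N$. The terms $1/\beta_j$, $j\ge k$, add up to at most $2/\beta_k$. Since $v$ is decreasing, \eqref{hot} gives $\beta_kv(\beta_k)/N\le L/\beta_k$. The levels $k<j\le K$ satisfy $b<\beta_j\le b'\le db$, so there are at most $2\log(ed)$ of them. Besides, $\sum_{i\ge0}2^{-i(1-1/\kappa)}\le2\kappa/(\kappa-1)$ when $\kappa>1$. Hence
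\[
\sum_{j=k+1}^K\frac{\beta_jv(\beta_j)}N
\le\frac4\eta\biggl[\frac{b'w}N+\ell\,\frac{(b')^{1-1/\kappa}(d/c)^{1/\kappa}}N\biggr]
\le\frac4\eta\biggl[\sqrt{\frac{wd}N}+\ell\,T(d)\biggr].
\]
Finally, $\ell\,T(d)=\ell^{(\kappa-1)/(2\kappa-1)}T(\ell d)\le\ell^{1/\ell}T(\ell d)\le2T(\ell d)$. Inserting these estimates into Theorem~\ref{oracle} proves our main result.

\begin{thm}\label{main}
Let $0<\eta\le\frac14$, $0<\epsilon<1$ and $N\ge64/\eta$, and let $\hrho$ be defined by \eqref{est}. For any product distribution $\PP$, with probability at least $1-\epsilon$, for all $c\in(0,1]$, $\kappa\ge1$, $d\ge1$ and $\Delta\ge0$ such that \eqref{M} and \eqref{P} hold,
\[
\hrho(R)\le R(\tth)+\Delta+C_\eta\Biggl\{\sqrt{\frac{(\Delta/c)^{1/\kappa}(d+L)}N}
+c^{-\frac1{2\kappa-1}}\biggl(\frac{\ell d+d^{1/\kappa}L}N\biggr)^{\frac\kappa{2\kappa-1}}\Biggr\},
\]
where $L$ and $\ell$ are given by \eqref{Ll}.
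\end{thm}

Assumption \eqref{M} was used only through \eqref{ball}. By Markov's inequality, \eqref{ball} also follows from \eqref{P} and $\pi_\beta(R')\ge c\,[\pi_\beta(M')]^\kappa$. The theorem therefore remains true when the margin inequality is required only of the randomized rules $\pi_\beta$, $0<\beta\le N$.

\subsection{Several models}

Let $\pi=\sum_i\mu(i)\pi^i$, where the $\pi^i$ satisfy \eqref{di}. Since $\pi_\beta$ is a mixture of the $\pi^i_\beta$, assumption \eqref{M} holds for $\pi$ as soon as it holds for each $\pi^i$ with the same $\tth$, $c$, $\kappa$ and $\eta$. Moreover, for any $i$ and any $\beta\le N$,
\[
\beta\pi_\beta(R)\le-\log\pi[\exp(-\beta R)]\le-\log\mu(i)+\int_0^\beta\pi^i_\gamma(R)\,d\gamma
\le\beta\inf_{\Theta_i}R+1+d_i\log N-\log\mu(i).
\]
This gives

\begin{cor}\label{models}
Under \eqref{di} and \eqref{M}, with probability at least $1-\epsilon$, the bound of Theorem~\ref{main} holds simultaneously for all $i$, with $\Delta=\Delta_i$ and $d=1+d_i\log N-\log\mu(i)$.
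\end{cor}

We do not know whether this factor $\log N$ is needed under \eqref{M}. Under the stronger assumption \eqref{U}, the bound \eqref{cat} does not contain it, and also has $d+L$ in place of $\ell d+d^{1/\kappa}L$. When the sample is i.i.d., one can have both guarantees at once, as we now show.

Consider an i.i.d.\ sample of size $2N$. From its first half compute $\rho_1=\hrho$ and the estimator $\rho_2$ of \eqref{cat}. Let $r$ and $m'$ refer to the second half. Put
\[
S=\min_{k\le n}\ \frac{a_k\,\rho_1\otimes\rho_2(m')+L}{\beta_k},\qquad
\rho^*=\begin{cases}\rho_2&\text{if }\rho_1(r)-\rho_2(r)>S,\\ \rho_1&\text{otherwise.}\end{cases}
\]
Apply Lemma~\ref{dev} conditionally on the first half. With probability at least $1-\epsilon$,
\[
|\rho_1\otimes\rho_2(\xi')|\le S\le C_\eta\Bigl[\sqrt{\rho_1\otimes\rho_2(M')\,L/N}+L/N\Bigr].
\]
On this event $\rho^*(R)\le\rho_1(R)$ and $\rho^*(R)\le\rho_2(R)+2S$.

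Assume now \eqref{U}, and place ourselves on the event where $\rho_2$ satisfies \eqref{cat}. Fix $i$, let $E_i$ be the term in braces in \eqref{cat}, and let $x=\rho^*(R)-\inf_{\Theta_i}R$. We claim that $x\le C_\eta E_i$. As $L\le D_i$, we need only consider the case when $\rho^*(R)>\rho_2(R)$ and $x\ge T(L)$. Then $\rho^*=\rho_1$ and $L/N\le T(L)$. By the triangle inequality and Jensen's inequality, $\rho_1\otimes\rho_2(M')\le2[(\Delta_i+x)/c]^{1/\kappa}$. Since $(x/c)^{1/\kappa}L/N=x^{1/\kappa}T(L)^{2-1/\kappa}\le x\,T(L)$, we obtain $x\le C_\eta(E_i+\sqrt{xE_i})$, from which the claim follows. We have established

\begin{thm}\label{both}
For an i.i.d.\ sample of size $2N$, with probability at least $1-3\epsilon$, the estimator $\rho^*$ satisfies the bounds of Theorems~\ref{oracle} and \ref{main} and of Corollary~\ref{models}, each under its own hypotheses. On the same event, if \eqref{U} and \eqref{di} hold, it also satisfies \eqref{cat}, with $C$ replaced by $C_\eta$.
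\end{thm}

\section{Lower bounds}\label{s:lower}

In this section samples are i.i.d., $\Delta=0$, and a \emph{procedure} is any randomized classification rule built from the sample, whether it belongs to the model or not. We use three standard facts \citep[Chapter 2]{Tsy09}. The two error probabilities of a test between $P$ and $Q$ add up to at least each of
\[
1-\sqrt{\K(P,Q)/2},\qquad\tfrac12\exp[-\K(P,Q)],\qquad1-\sqrt{\chi^2(P,Q)}.
\]

The pattern space will be the disjoint union of $[0,1]$, a finite set $\J$ and one extra point. Given masses $w_j$ with sum at most $\frac12$, gaps $0\le\delta_j\le w_j/2$ and $z\in\{0,1\}^\J$, we define $P_z$ as follows. The pattern is uniform on $[0,1]$ with probability $\frac12$, equals $j\in\J$ with probability $w_j$, and is the extra point otherwise. The label is $0$ outside $\J$, and equals $z_j$ at $j$ with probability $(1+\delta_j/w_j)/2$. Predicting $1-z_j$ at $j$ costs an excess risk $\delta_j$. If $z$ and $z'$ differ only at $j$, then
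\begin{equation}\label{KL}
\K(P_z^{\otimes N},P_{z'}^{\otimes N})=N\delta_j\log\frac{w_j+\delta_j}{w_j-\delta_j}\le\frac{4N\delta_j^2}{w_j}.
\end{equation}
For $s\in[0,1]$ and $y\in\{0,1\}^\J$, let $f_{s,y}$ be the rule equal to $\one(x<s)$ on $[0,1]$, to $y_j$ at $j$, and to $0$ at the extra point. Under $P_z$ the Bayes rule is $\tth=(0,z)$, and
\[
R'=\frac s2+\sum_{j:\,y_j\ne z_j}\delta_j,\qquad M'=\frac s2+\sum_{j:\,y_j\ne z_j}w_j.
\]

\subsection{The critical probability}

Take $\J=\{1\}$, $w_1=\frac12$ and $\delta_1=(32N)^{-1/2}$, and let $\pi$ be uniform on the two rules $f_{0,0}$ and $f_{0,1}$. Then $\pi_\beta(\{\tth\})\ge\frac12$ and $\beta\pi_\beta(R')\le1$, whereas the divergence \eqref{KL} is at most $\frac14$. Considering the test that asks which label the procedure favours at the point $1$, we get

\begin{prop}\label{half}
For any procedure, one of these two distributions gives an excess risk at least $(128N)^{-1/2}$ with probability at least $\frac14$. Yet both satisfy \eqref{P} with $d=1$, and \eqref{M} with $c=\kappa=1$ and $\eta=0$.
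\end{prop}

\subsection{Dimension and confidence level}

Let $d\ge2$, $J=\lfloor d/2\rfloor$, $\J=\{1,\dots,J\}$, $\gamma=2^{-17}$, $c\le\gamma$ and $\epsilon\le\frac1{16}$. Under $\pi$, let $s$ have density $Js^{J-1}$ and let $y$ be uniform and independent of $s$. Under $\pi_\beta$ the coordinates remain independent. The variable $\beta s/2$ has a Gamma distribution of shape $J$ truncated from above, and $y_j\ne z_j$ with probability at most $e^{-\beta\delta_j}$. Thus $\beta\pi_\beta(R')\le2J$, and \eqref{P} holds.

We claim that \eqref{M} holds with $\eta=\frac14$ as soon as
\begin{equation}\label{suff}
\sum_jw_je^{-\beta\delta_j}\le2^{-9}\min\Bigl\{1,\Bigl(\frac J{c\beta}\Bigr)^{1/\kappa}\Bigr\},\qquad\beta>0.
\end{equation}
Indeed, let $s_0=\min\{1,J/\beta\}$. Then $\pi_\beta(s<s_0/16)\le(s_0/16)^J/(s_0^Je^{-J/2})\le\frac18$. By Markov's inequality, $\sum_{y_j\ne z_j}w_j\le2^{-6}(s_0/c)^{1/\kappa}$ outside another set of probability at most $\frac18$. Outside these two sets, each of the two terms of $M'$ is at most $\frac12[s/(2c)]^{1/\kappa}$, so that $c(M')^\kappa\le s/2\le R'$.

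We make two choices of masses and gaps. Those left unspecified are zero.

First, let $\Lambda=-\log(8\epsilon)\ge\frac14\log(1/\epsilon)$, $\delta_1=\gamma T(J^{1/\kappa}\Lambda)$ and $w_1=4N\delta_1^2/\Lambda$. Since $e^{-x}\le x^{-1/\kappa}$, we have $w_1e^{-\beta\delta_1}\le4\gamma[J/(c\beta)]^{1/\kappa}$. The divergence \eqref{KL} is at most $\Lambda$. For one value of $z_1$, the excess risk is therefore at least $\delta_1/2$ with probability at least $\frac14e^{-\Lambda}=2\epsilon$.

Second, let $J_0=Je^{-\ell}$ and $\delta=\gamma T(J)$. For $j\in\J$ with $j\ge J_0$, put $\delta_j=\delta/j$ and $w_j=16N\delta_j^2$. For $x>0$ we have $j^{-2}e^{-x/j}\le x^{-2}$ and $\sum_{j\ge x}j^{-2}\le2/x$. Hence
\[
\sum_jw_je^{-\beta\delta_j}\le48N\delta^2\min\Bigl\{\frac1{J_0},\frac1{\beta\delta}\Bigr\}
\le\frac{48N\delta^{2-1/\kappa}}{J_0^{1-1/\kappa}\beta^{1/\kappa}}
\le48e\gamma\Bigl(\frac J{c\beta}\Bigr)^{1/\kappa},
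\]
where we used $\ell(1-1/\kappa)\le1$. Let $G=\sum_j\delta_j$. If $J_0>1$, then $G/\delta\ge\ell-\log2$. If $J_0\le1$, then $G/\delta\ge\max\{1,\log(J+1)\}$. In both cases $G\ge\delta\ell/4$.

Let $e_j$ be the probability, given the sample, that the procedure predicts $1-z_j$ at $j$. The divergences \eqref{KL} are at most $\frac14$, so $e_j$ has expectation at least $\frac14$ when $z$ is drawn uniformly. The excess risk is at least $\sum_j\delta_je_j$, a variable bounded by $G$ whose mean is at least $G/4$. For some $z$, it is therefore at least $G/8$ with probability at least $\frac18\ge2\epsilon$.

Both choices are legitimate for large $N$. Indeed $NT(x)^2\to0$, so that $\sum_jw_j\to0$, which completes the proof of \eqref{suff}. The condition $\delta_j\le w_j/2$ follows from $NT(x)/x\ge1/\gamma$ for $x\in\{\Lambda,J\}$, and this ratio equals $1/c$ when $\kappa=1$ and tends to infinity otherwise. Keeping the less favourable of the two choices, and using the sub-additivity of $T$, we obtain

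\begin{thm}\label{minimax}
There is a numerical constant $c_1>0$ with the following property. For each $d\ge2$ there are a model and a prior such that, for all $\kappa\ge1$, $c\le2^{-17}$, $\epsilon\le\frac1{16}$ and all large enough $N$, any procedure has excess risk at least
\[
c_1\,T\bigl(\ell d+d^{1/\kappa}\log(1/\epsilon)\bigr)
\]
with probability at least $2\epsilon$, under some distribution satisfying \eqref{P} with $\Delta=0$ and \eqref{M} with $\eta=\frac14$.
\end{thm}

The factors $\ell$ and $d^{1/\kappa}$ of Theorem~\ref{main}, which are absent from \eqref{cat}, are thus the exact cost of weakening \eqref{U} to \eqref{M}.

\subsection{The iterated logarithm}

Let us first note a sufficient condition for \eqref{P}. Suppose that $\pi(R'\le2t)\le A\,\pi(R'\le t)$ for all $t>0$. Since $\pi[\exp(-\beta R')]=\int_0^\infty e^{-x}\pi(R'\le x/\beta)\,dx$, halving $\beta$ multiplies this quantity by at most $A$. By \eqref{energy},
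\begin{equation}\label{doubling}
\beta\pi_\beta(R')\le2\log A.
\end{equation}

Take now $\J=\{j\in\mathbb N:N^{-3/4}\le2^{-j}\le N^{-2/3}\}$, $\Lambda=\frac1{10}\log|\J|$, $\delta_j=2^{-j}$ and $w_j=N\delta_j^2/\Lambda$. Both $\sum_jw_j$ and $\max_j\delta_j/w_j$ tend to $0$. Let $P_0$ correspond to $z=0$, and $P_j$ to the unit vector $z=\mathbf e_j$, and put $\delta_0=0$. The model is made of the segment $\{f_{s,0}:0\le s\le1\}$ and of the atoms $f_{0,\mathbf e_j}$. Before normalization, the prior is Lebesgue measure on the segment and gives mass $\delta_j/6$ to the $j$th atom.

For any non-increasing function $\phi\ge0$,
\[
\sum_j\frac{\delta_j}6\phi(\delta_j)\le\frac13\sum_j\int_{\delta_j/2}^{\delta_j}\phi(s)\,ds\le\frac13\int_0^1\phi(s/2)\,ds.
\]
Under each of our distributions, the atoms other than $\tth$ therefore weigh at most one third as much as the segment, in every Gibbs prior and in every set $\{R'\le t\}$. It follows that under $P_j$, $j\in\J\cup\{0\}$, the unnormalized mass of $\{R'\le t\}$ lies between $1$ and $\frac43$ times $\delta_j/6+\min\{1,2(t-\delta_j)_+\}$. Hence it lies between $\frac1{18}$ and $3$ times $\min\{1,t+\delta_j\}$. By \eqref{doubling} with $A=108$, assumption \eqref{P} holds with $d=10$.

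The margin inequality with $\kappa=1$ holds at $\tth$ and on the whole segment, with $c=1$ under $P_0$ and $c=\delta_j/w_j=\Lambda/(N\delta_j)$ under $P_j$. So \eqref{M} holds with $\eta=\frac14$.

The functions $dP_j/dP_0-1$ are centred and have disjoint supports. For large $N$ their second moments are at most $5\delta_j^2/w_j=5\Lambda/N$. Consequently
\[
\chi^2\Bigl(\frac1{|\J|}\sum_{j\in\J}P_j^{\otimes N},P_0^{\otimes N}\Bigr)\le\frac{e^{5\Lambda}}{|\J|}\longrightarrow0.
\]
Consider the event that the procedure favours the label $1$ at some point of $\J$. On this event its excess risk under $P_0$ is at least $N^{-3/4}/2\ge\Lambda/(2N)$. On the complement its excess risk under $P_j$ is at least $\delta_j/2=\Lambda/(2cN)$. Since $\Lambda\sim\frac1{10}\log\log N$, this proves

\begin{thm}\label{loglog}
For all large enough $N$ there are a model and a prior with the following property. For any procedure, there are $c\in(0,1]$ and a distribution satisfying \eqref{P} with $d=10$, $\Delta=0$, and \eqref{M} with $\kappa=1$, $\eta=\frac14$, under which the excess risk is at least $\log\log(N)/(21cN)$ with probability at least $\frac13$.
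\end{thm}

No estimator that does not know $c$ can therefore satisfy Theorem~\ref{main} with $L$ replaced by $\log(1/\epsilon)+o(\log\log N)$.

\appendix
\section{Appendix: Thresholds on the line}

Let the pattern space and $\Theta$ both be $[-1,1]$, let $f_\theta(x)=\one(x\ge\theta)$, and let $\pi$ be uniform. Fix $p>q>1$, and consider an i.i.d.\ sample from the following distribution, which does not depend on $N$. On $[-1,0)$ the pattern has density $\frac p2|x|^{p-1}$ and the label is $0$. On $[0,1]$ the pattern has density $\frac12$ and the label is $1$ with probability $(1+x^{q-1})/2$. Then $\tth=0$, and
\[
R'=M'=\frac{|\theta|^p}2\quad(\theta\le0),\qquad\qquad R'=\frac{\theta^q}{2q},\quad M'=\frac\theta2\quad(\theta\ge0).
\]
By \eqref{doubling} with $A=2$, assumption \eqref{P} holds with $d=2$ and $\Delta=0$. The best exponent in \eqref{U} is $\kappa=q$. However, $R'\ge cM'$ fails only when $0<\theta<\theta_c=(qc)^{1/(q-1)}$. The $\pi_\beta$ probability of this interval is $O\bigl((1+\beta)^{1/p}\min\{\theta_c,\beta^{-1/q}\}\bigr)$, which tends to $0$ with $c$, uniformly in $\beta$. So \eqref{M} holds with $\kappa=1$, $\eta=\frac14$ and some $c>0$ depending only on $p$ and $q$.

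Let us see how Gibbs posteriors behave. Fix $\zeta>0$ and put
\[
h=N^{-1/(2q-1)},\quad t=h^q=\sqrt{h/N},\quad\lambda_0=t^{-1}\log^2N,\quad s=tN^{-\zeta},\quad G=\{R'\le s\}.
\]
Each of the following three facts holds with probability tending to $1$.

\smallskip
(a) \emph{On $G$, $r'\ge-1/\lambda_0$.} For $\theta\le0$ we have $r'\ge0$. For $0\le\theta\le(2qs)^{1/q}$, given the patterns, $Nr'$ runs through the partial sums of independent signs with non-negative means. Kolmogorov's inequality bounds the probability of failure by $(2qs)^{1/q}\lambda_0^2/N=O(N^{-\zeta/q}\log^4N)$.

\smallskip
(b) \emph{On $[-(2/\lambda_0)^{1/p},0]$, $r'\le2/\lambda_0$.} Indeed, the maximum of $Nr'$ on this interval is binomial, with mean $N/\lambda_0\to\infty$.

\smallskip
(c) \emph{On some interval of length $N^{-2}$, $r'\le-t/\sqrt{\log N}$.} For a finite set $\mathcal U\subset(0,1)$, the central limit theorem shows that $(r'(hu,0)/t)_{u\in\mathcal U}$ converges in distribution to $(B_{u/2}+u^q/(2q))_{u\in\mathcal U}$, where $B$ is a Brownian motion. By the law of the iterated logarithm at $0$, we can choose $\mathcal U$ so that this limit has a negative coordinate with probability as close to $1$ as we wish. Moreover, with probability at least $1-|\mathcal U|/N$, the intervals $[hu,hu+N^{-2}]$ contain no pattern, and $r'$ is then constant on each of them.

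\smallskip
For $0\le\lambda\le\lambda_0$, facts (a) and (b), together with $\pi(G)=O(s^{1/p})$, give $\pi_{\exp(-\lambda r)}(G)=O\bigl((s\lambda_0)^{1/p}\bigr)$. For $\lambda\ge\lambda_0$, facts (a) and (c) give $\pi_{\exp(-\lambda r)}(G)\le2N^2\exp(1-\log^{3/2}N)$. They also show that no minimizer of $r$ lies in $G$. Both bounds tend to $0$. Comparing with Theorem~\ref{main}, we conclude with

\begin{thm}\label{example}
In this example, for any $\zeta>0$, with probability tending to $1$,
\[
\inf_{\lambda\ge0}\pi_{\exp(-\lambda r)}(R)-R(\tth)\ge\tfrac12N^{-\frac q{2q-1}-\zeta},
\]
and the same lower bound holds for every empirical risk minimizer. On the other hand, for $N\ge256$ and with probability at least $1-\epsilon$, the estimator \eqref{est} with $\eta=\frac14$ satisfies
\[
\hrho(R)-R(\tth)\le\frac{C_{p,q}}N\log\frac{13\log_2N}\epsilon,
\]
where $C_{p,q}$ depends only on $p$ and $q$.
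\end{thm}

With the prior $\pi$, the estimator of \eqref{cat} is one of these Gibbs posteriors. The improvement brought by Theorem~\ref{main} could therefore not have come from a finer analysis of that estimator, nor from any other way of choosing its temperature.

\end{document}
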